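# Pitch, row size and Chvátal-Gomory rank in set-covering problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a set-covering problem with $n$ variables and a valid inequality of pitch at most $k$. Bienstock and Zuckerberg asked whether its Chvátal-Gomory rank is bounded by a function of $k$. We show that if every row has at most $d$ ones then the rank is $O(k^d)$, and that for each fixed $d\ge2$ the exponent $d$ is best possible. For $d=2$ the worst case is $\Theta(k^2)$. In particular, the edge relaxation of vertex cover, or of stable set, can have rank $\Omega(n^2)$, even on graphs of bounded path-width. With no restriction on the rows, the worst case is $\Theta(kn)$ for $4\le k\le n$.

## 1 Introduction

Let $A$ be a 0/1 matrix with $n$ columns and no zero row. The *solutions* of the set-covering problem defined by $A$ are the points of

$$\mathcal Z_A \doteq \{x\in\{0,1\}^n : Ax\ge \mathbf 1\}.$$

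Write $K^0_A\doteq\{x\in[0,1]^n: Ax\ge\mathbf 1\}$, and let $K^q_A$ be the $q$-th Chvátal-Gomory closure of $K_A^0$. The *rank* of an inequality valid for $\mathcal Z_A$ is the least $q$ such that it is valid for $K^q_A$. We begin with the case of two ones per row.

**Theorem 1.1** *There is a constant $c>0$ with the following property. For all large $n$ there is a graph with $n$ vertices and path-width less than $238$, with edge-vertex incidence matrix $A$, such that some inequality valid for $\mathcal Z_A$ has rank at least $cn^2$.*

The substitution $x\mapsto\mathbf 1-x$ gives the same bound for the edge relaxation of the stable set polytope. By contrast, a bounded level of the Sherali-Adams hierarchy is exact on graphs of bounded tree-width [BO04].

Chvátal, Cook and Hartmann [CCH89] proved linear lower bounds on the rank of stable set and set-covering relaxations. We know of no earlier superlinear bound for the edge relaxation. Rothvoß and Sanità [RS17] obtained polytopes of quadratic rank in the unit cube by adjoining a fractional vertex to a knapsack polytope. Eisenbrand and Schulz [ES03] proved an upper bound of $O(n^2\log n)$ for all polytopes in the cube, which Del Pia [D26] recently improved to $O(n^2)$. Thus graphs already attain the largest possible order of magnitude.

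Theorem 1.1 is one case of a result on the following parameter, due to Bienstock and Zuckerberg [BZ04].

**Definition 1.2** *A valid inequality $\alpha^Tx\ge\beta$, with $\alpha\ge0$ and $\beta>0$, has* pitch *at most $k$ if $\sum_{j\in S}\alpha_j\ge\beta$ for every $k$-element subset $S$ of the support of $\alpha$.*

For fixed $k$, a lifted formulation of polynomial size implies all valid inequalities of pitch at most $k$; see [BZ04] and [FHW21]. In [BZ06] these inequalities are used to approximate closures of fixed rank. In the other direction, Theorem 5.8 of [BZ06] shows that a valid inequality whose coefficients and right-hand side lie in $\{0,\dots,k\}$ has rank at most $k$. That paper asks whether pitch alone bounds the rank.

A negative answer for unrestricted matrices is implicit in the work of Benchetrit, Fiorini, Huynh and Weltge [BFHW18]. They give a knapsack facet of pitch at most 7 with exponentially large coefficients. Their argument on coefficient growth shows that it has rank $\Omega(n/\log n)$ with respect to its minimal cover inequalities. Those rows have almost $n$ ones each. Our main result determines how the answer depends on the size of the rows.

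Let $\rho_d(k)$ be the supremum of the ranks of valid inequalities of pitch at most $k$, over all $n$ and all $A$ with at most $d$ ones per row.

**Theorem 1.3**

(i) *$\rho_d(k)\le1296\,k^d$ for all $d,k\ge2$.*

(ii) *$\rho_2(k)=\Omega(k^2)$.*

(iii) *For each $d\ge3$ there is a constant $C_d$ such that $\rho_d(k)\ge k^d\,2^{-C_d\sqrt{\log k}}$ for all large $k$.*

So the linear bound of [BZ06] does not extend to pitch, even for graphs. For rows of arbitrary size we find the order of the worst case in both $k$ and $n$.

**Theorem 1.4**

(i) *In a set-covering problem with $n$ variables, every valid inequality of pitch at most $k$ has rank at most $216\,kn$.*

(ii) *There is a constant $c>0$ such that, for all large $n$ and all $4\le k\le n$, some set-covering problem with $n$ variables has a valid inequality of pitch at most $k$ and rank at least $ckn$. The problem has at most $2n$ rows if $k\ge8$, and $O(n^3)$ rows otherwise.*

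The condition $k\ge4$ is necessary, by a theorem of [BFHW18]; see Section 6.

### 1.1 Outline

For the lower bounds we follow a point as it approaches a face of the integer hull, and show that each round of cuts moves it only a little. This method goes back to [CCH89]. As in [RS17], progress is slow because a normal of the face has no good integral approximation of moderate size.

In [RS17] the solutions are those of a knapsack constraint with large random coefficients. Our task is to produce the same effect with short 0/1 rows. We build weights that are determined by $O(\ell)$ equations with at most four terms each. Over an exponential range of scales, every integral vector violates these equations by $\Omega(\ell)$ in total. We then design covering problems in which the violations of many equations add up in the slack of a cut.

Section 2 gives the covering problems, assuming a lemma proved in Sections 3 and 4. Section 5 contains the upper bounds, and Section 6 completes Theorem 1.4. The constructions are explicit except for one binary string, which is chosen by counting.

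### 1.2 Chvátal-Gomory cuts

The closure $P'$ of a nonempty rational polytope $P$ consists of the points $x\in P$ such that

$$w^Tx\ge\big\lceil\min\{w^Ty:y\in P\}\big\rceil\quad\text{for all integral } w.$$

It is again a rational polytope, and we set $\emptyset'=\emptyset$. We use three standard facts; see [S86, Chapter 23].

- **(F1)** If $P\subseteq Q$ then $P'\subseteq Q'$.
- **(F2)** If $F$ is a face of $P$ then $F'=F\cap P'$.
- **(F3)** Let $\bar A$ consist of some rows of $A$, restricted to a set $V$ of columns that contains their supports. Then the projection of $K^q_A$ to $V$ lies in $K^q_{\bar A}$.

Fact (F3) follows by induction on $q$, padding each cut with zeros.

### 1.3 Terminology and simple facts

- We identify a row, or a solution, with its support.
- $\chi^S$ is the incidence vector of $S$, and $w(S)=\sum_{j\in S}w_j$. We sometimes write $w(j)$ for $w_j$.
- A *cover* of $\alpha^Tx\ge\beta$, where $\alpha>0$, is a set $C$ with $\sum_{j\notin C}\alpha_j<\beta$. A 0/1 vector satisfies the inequality exactly when it meets every minimal cover.
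- Logarithms are to base 2.

## 2 Main result

Here we prove Theorem 1.1 and the lower bounds in Theorem 1.3, contingent on Lemma 2.3.

**Definition 2.1** *Let $\ell$ be even. A* test system *of length $\ell$ has $\ell$ cyclically ordered blocks, each with 17* items *and 17* tests*, such that:*

(i) *Each item $j$ has a weight $a_j\in[1/4,1]$.*

(ii) *A test is a pair $(z,T)$, where $z$ is an item, $T$ is a set of at most three other items, and $a_z=a(T)=1$. Its* sides *are $S_0=\{z\}$ and $S_1=T$.*

(iii) *The tests of block $i$ use only items of blocks $i-1$ and $i$.*

(iv) *Each item occurs in at least two tests.*

Number the tests of each block from 1 to 17. Two tests are in the same *class* if they have the same number and their blocks have the same parity. There are 34 classes, each with $\ell/2$ tests. By (iii), tests in the same class share no item.

If the coordinates of a vector $w$ include the items, the *error* of the test $(z,T)$ is $w(T)-w_z$. We write

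$$E(w)\doteq\sum_{(z,T)}|w(T)-w_z|.$$

**Definition 2.2** *A* box *with generators $g^1,\dots,g^t$, where $t\ge0$, is a set*

$$B=\Big\{x^0+\sum_{i\in I}g^i: I\subseteq\{1,\dots,t\}\Big\}.$$

*Its $w$-length is $\mathrm{len}_w(B)=\sum_i|w^Tg^i|$. The box is* tight *for $\alpha^Tx\ge\beta$ if all its points are solutions with $\alpha^Tx=\beta$.*

**Lemma 2.3** *For every large even $\ell$ there is a test system of length $\ell$ with the following property. Take any set-covering problem whose variables include the items, and a valid inequality $\alpha^Tx\ge\beta$ with positive coefficients on the items. Suppose there are tight boxes $B_1,\dots,B_L$, with $L\le34\ell$, such that*

$$\sum_{i=1}^L\mathrm{len}_w(B_i)\ge E(w)\quad\text{for all integral } w. \tag{1}$$

*Then $\alpha^Tx\ge\beta$ has rank greater than $\ell^2/(4096L)$.*

All our covering problems use the test system given by this lemma.

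**Proof of Theorem 1.1 and Theorem 1.3 (ii).** We use the triangle gadget from the textbook reduction of 3-SAT to vertex cover [GJ79]. The graph has a vertex for each item, and a clique $y_1,\dots,y_{34}$ indexed by the classes. For each class $\kappa$, each test $(z,T)$ in that class and each $j\in T$, add a new triangle $\Delta=\{\Delta_0,\Delta_1,\Delta_2\}$ and the edges

$$\Delta_0y_\kappa,\qquad\Delta_1z,\qquad\Delta_2j.$$

Let $M\le51\ell$ be the number of triangles. We claim that every vertex cover satisfies

$$\frac\ell2\sum_\kappa x_{y_\kappa}+\sum_\Delta x(\Delta)+\sum_{\text{items } j}a_jx_j\ \ge\ 17\ell+2M. \tag{2}$$

A vertex cover contains at least 33 clique vertices and two vertices of each triangle. These contribute $33\ell/2+2M$, so we need a further $\ell/2$. A 34th clique vertex supplies it.

Otherwise some $y_\kappa$ is absent. For each test of class $\kappa$, the vertex cover then contains a whole side of the test, or all three vertices of one of its triangles. Either case contributes a further 1. The $\ell/2$ tests of the class are disjoint, so (2) is valid.

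Tight solutions arise as follows. Choose a class $\kappa$ and one side of each of its tests. Let $X$ consist of the chosen sides and all clique vertices except $y_\kappa$. Add to $X$ two vertices of each triangle, omitting one whose outside neighbor is in $X$. The result is a vertex cover that satisfies (2) with equality.

There is always a *default* choice of omitted vertices. In triangles of other classes, omit $\Delta_0$. In triangles of class $\kappa$, omit $\Delta_1$ if the side $\{z\}$ was chosen, and $\Delta_2$ if $T$ was chosen.

We use two kinds of boxes.

(a) Fix $\kappa$, use the default omissions, and let the sides vary. This gives 34 boxes. The generator $g$ that switches a test from $\{z\}$ to $T$ satisfies

$$w^Tg=w(T)-w_z+\sum_{\Delta\text{ of }(z,T)}(w_{\Delta_1}-w_{\Delta_2}). \tag{3}$$

(b) Fix $\kappa$, $b\in\{0,1\}$ and $p\in\{1,2\}$. Choose side $S_b$ in every test of class $\kappa$, and start from the default omissions. In each triangle of another class whose vertex $\Delta_p$ has its outside neighbor in $X$, we may omit $\Delta_p$ instead of $\Delta_0$. These choices are independent. This gives 136 boxes, whose generators satisfy $w^Tg=w_{\Delta_0}-w_{\Delta_p}$.

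By Definition 2.1 (iv), every item occurs in at least two classes. Hence, for every triangle $\Delta$ and each $p\in\{1,2\}$, the term $|w_{\Delta_0}-w_{\Delta_p}|$ occurs in the length of a box of kind (b). Together with (3) and the triangle inequality, this proves (1) with $L=170$. So (2) has rank $\Omega(\ell^2)$.

The graph has at most $170\ell+34\le171\ell$ vertices, so (2) has pitch at most $171\ell$. Take the largest even $\ell$ with $171\ell\le n$, or with $171\ell\le k$, and add isolated vertices if necessary. This gives both rank bounds.

For the path-width, let the $i$-th bag contain the clique, the items of blocks $i-1$, $i$ and $\ell$, and the triangles of the tests of block $i$. These bags form a path decomposition, and each has at most $34+51+153=238$ vertices. ■

For rows of size $d$ we want about $r^{d-1}$ tests, of which only $r$ are active in any tight solution. A row has room for just $d-1$ control variables with which to recognize an active test, and there may be only $r^{1+o(1)}$ control variables in all. We achieve this with the strict convexity argument used by Behrend [B46] and in constructions of graphs with large induced matchings [AMS12].

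**Proof of Theorem 1.3 (iii).** Fix $d\ge3$; implied constants may depend on $d$. For a large integer $D$, put

$$Q=\{0,\dots,2^D-1\}^D,\qquad r=|Q|=2^{D^2},\qquad\ell=2r^{d-1}.$$

Index the tests of class $\kappa$ arbitrarily by the triples $(\kappa,p,v)$, where $p=(p_1,\dots,p_{d-2})\in Q^{d-2}$ and $v\in Q$.

*A circuit.* We first define a Boolean circuit. Its *global* inputs are:

- a bit $\omega$;
- six bits that encode a class $\hat\kappa$, through a fixed surjection onto the 34 classes;
- $(d-2)D^2$ bits that encode a point $\hat p\in Q^{d-2}$.

There is also a *local* input bit $b_v$ for each $v\in Q$.

Let $\Theta=\{0,\dots,D4^D\}$ and $Q^+=\{2u-v:u,v\in Q\}$, so that $|Q^+|\le3^Dr$. With $\|\cdot\|$ the Euclidean norm, the outputs are the following predicates.

- For a class $\kappa$, $v\in Q$, $b\in\{0,1\}$ and $\theta\in\Theta^{d-2}$, the predicate $F[\kappa,v,b,\theta]$ says that $\hat\kappa=\kappa$, $b_v=b$, and $\|v-\hat p_t\|^2=\theta_t$ for all $t$.
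- For $1\le t\le d-2$, $u\in Q^+$ and $\vartheta\in\Theta$, the predicate $G[t,u,\vartheta]$ says that $\omega=1$ and $\|u-\hat p_t\|^2=\vartheta$.

Each predicate is computed by its own subcircuit of $D^{O(1)}$ two-input gates, which reads only the inputs named in its definition. Different subcircuits share no gates. The total number of *nodes*, meaning inputs and gates, is at most $r\,2^{O(D)}$.

Given a test $(\kappa,p,v)$, put $\theta_t=\|v-p_t\|^2$. The *guards* of its side $S_b$ are the $d-1$ outputs

$$F[\kappa,v,b,\theta]\quad\text{and}\quad G[t,\,2p_t-v,\,\theta_t]\quad(1\le t\le d-2).$$

The parallelogram law gives

$$\|v-\hat p_t\|^2+\|2p_t-v-\hat p_t\|^2=2\theta_t+2\|p_t-\hat p_t\|^2.$$

It follows that

$$\text{all guards of } S_b\text{ are true}\iff\omega=1,\ \hat\kappa=\kappa,\ \hat p=p,\ b_v=b. \tag{4}$$

*The covering problem.* The variables are the items, together with two variables $x_{g,0},x_{g,1}$ for each node $g$. There are three kinds of rows.

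- For each node $g$: $\ x_{g,0}+x_{g,1}\ge1$.
- For each gate $g=f(g',g'')$ and all bits $b',b''$: $\ x_{g',1-b'}+x_{g'',1-b''}+x_{g,f(b',b'')}\ge1$.
- For each side $S$ of each test and each $j\in S$: $\ x_j+\sum_{g\text{ a guard of }S}x_{g,0}\ge1$.

Every row has at most $d$ ones.

Define $\alpha$ as follows. Item $j$ has coefficient $a_j$. Both variables of a global input have coefficient $r$, except that $x_{\omega,0}$ has coefficient $2r$. All other variables have coefficient 1. Let $W$ be the sum of the coefficients of the variables $x_{g,1}$. Our inequality is

$$\alpha^Tx\ge W+r. \tag{5}$$

Every coefficient is at least $1/4$. So the pitch is at most $4(W+r)\le2^{D^2+c_dD}$, for a constant $c_d$.

*Validity.* Let $x$ be a solution. The rows of the first kind account for a contribution of $W$, and we need a further $r$. Call a node *doubled* if both its variables equal 1. Any other node $g$ has a value, namely the bit $b$ with $x_{g,b}=1$.

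If a global input is doubled, or if $x_{\omega,0}=1$, we are done. Otherwise the global inputs specify $\omega=1$, a class $\kappa$ and a point $p$.

For $v\in Q$, let the *region* of $v$ consist of the node $b_v$, the items of the test $(\kappa,p,v)$, and the gates of the subcircuits that compute the guards of its two sides. The $r$ regions are disjoint, because tests in one class are disjoint and each map $v\mapsto2p_t-v$ is injective.

A region with a doubled node contributes a further 1. In a region with no doubled node, the rows of the second kind force all gates to have their correct values. By (4) and the rows of the third kind, $x$ then contains a side of the test, which again contributes 1. This proves (5).

*Tight boxes.* Assign values to the inputs and evaluate the circuit. Set $x_{g,b}=1$ exactly when $g$ has value $b$. If $\omega=0$, select no items. If $\omega=1$, select the side $S_{b_v}$ of the test $(\hat\kappa,\hat p,v)$ for each $v$. By (4) this is a solution, and it satisfies (5) with equality.

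Fix $\omega$, $p$ and one encoding of $\kappa$, and let the local inputs vary. No gate depends on two local inputs, so these solutions form a box with one generator for each $v$.

The gates that depend on $b_v$ do not depend on $\omega$. Hence the generators for $v$ in the boxes with $\omega=1$ and $\omega=0$ differ by exactly $\chi^T-\chi^{\{z\}}$, where $(z,T)$ is the test $(\kappa,p,v)$. This proves (1) with $L=68r^{d-2}\le34\ell$.

By Lemma 2.3, the rank of (5) is $\Omega(\ell^2/L)=\Omega(r^d)$. Given $k$, take the largest $D$ with $D^2+c_dD\le\log k$. Then $r\ge k\,2^{-O(\sqrt{\log k})}$, and the result follows. ■

## 3 The rigidity property

We now build a test system from a string $s\in\{0,1\}^\ell$. The basic step is the map $t\mapsto(1-t)/2$, which is also used in [BFHW18]. Its iterates converge to $1/3$ and are easy to approximate. We prevent this by inserting one bit of $s$ in every block.

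Let $P$ be a set of at most one item. A *triple over $P$* consists of three new items, each of weight $(1-a(P))/2$. Its three *unit sets* are obtained by adding two of the new items to $P$. Each unit set has weight 1.

For $i=1,\dots,\ell$, block $i$ has the following 17 items:

1. An item $z_i$ of weight 1.
2. A triple over $\emptyset$, with first item $h_i$ of weight $1/2$.
3. A triple over $\{h_i\}$, with first item $f_i$ of weight $1/4$.
4. A triple over $\{f_i\}$, with first item $g_i$ of weight $3/8$.
5. An item $m_i$, with weight chosen so that $a(M_i)=1$. Here $M_i=\{m_i,u_{i-1},f_i\}$ if $s_i=0$, and $M_i=\{m_i,u_{i-1},g_i\}$ if $s_i=1$.
6. A triple over $\{m_i\}$, with first item $v_i$.
7. A triple over $\{v_i\}$, with first item $u_i$.

We let $u_0$ be the second item in the triple of $g_1$, and put $z_0=z_\ell$. The 17 tests of block $i$ are the pairs $(z_i,T)$, where $T$ is one of the 15 unit sets, or $M_i$, or $\{z_{i-1}\}$.

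Write $t_i=a(u_i)$. Let $\gamma_i=1/4$ if $s_i=0$, and $\gamma_i=3/8$ if $s_i=1$. Then $t_0=3/8$ and

$$a(m_i)=1-t_{i-1}-\gamma_i,\qquad a(v_i)=\frac{t_{i-1}+\gamma_i}2,\qquad t_i=\frac12-\frac{t_{i-1}+\gamma_i}4.$$

By induction $t_i\in[5/16,3/8]$, and for $i\ge1$,

$$t_i\in\Big[\frac{22}{64},\frac{23}{64}\Big]\ \text{ if } s_i=0,\qquad t_i\in\Big[\frac{20}{64},\frac{21}{64}\Big]\ \text{ if } s_i=1. \tag{6}$$

All weights therefore lie in $[1/4,1]$. The other conditions of Definition 2.1 hold by construction.

**Lemma 3.1** *For every even $\ell\ge24$ there is a string $s$ such that all integral vectors $w$ satisfy:*

(i) *If $\ell<w(z_\ell)\le2^{\ell/4}$, then $E(w)>\ell/256$.*

(ii) *If $1\le w(z_\ell)\le\ell$, then $E(w)\ge1$.*

*Proof.* Call $s$ *bad* if (i) fails for some $w$. Fix such $s$ and $w$, and write $N=w(z_\ell)$ and $E=E(w)$. We show that $s$ is determined by $N$, $w(u_\ell)$ and the list of the $17\ell$ errors.

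Let $j$ belong to a triple over $P$ in block $i$. Let $e_1,e_2$ be the errors of the two unit sets that contain $j$, and let $e_3$ be the error of the third. Then

$$2w_j+w(P)=w(z_i)+e_1+e_2-e_3. \tag{7}$$

Also, $w(z_i)-N$ is the sum of the errors of the tests $(z_{i'},\{z_{i'-1}\})$ with $i<i'\le\ell$.

Put $\delta=w-Na$ on the items. Since $2a_j+a(P)=1$ and $a(M_i)=1$, we obtain

$$|\delta_j|\le\frac{E+|\delta(P)|}2,\qquad|\delta(M_i)|\le E.$$

Thus $|\delta_j|\le E$ on the first three triples of each block. If $|\delta(u_{i-1})|\le2E$, then in turn

$$|\delta(m_i)|\le4E,\qquad|\delta(v_i)|\le\tfrac52E,\qquad|\delta(u_i)|\le\tfrac74E.$$

By induction, $|w(u_i)/N-t_i|\le2E/N<1/128$ for all $i$. By (6),

$$s_i=0\iff w(u_i)/N>43/128. \tag{8}$$

The number $N$ and the errors determine every $w(z_i)$. Through (7) they also determine $w(h_i)$, $w(f_i)$ and $w(g_i)$. Suppose $w(u_i)$ is known. Then (8) gives $s_i$, and two applications of (7) give $w(v_i)$ and $w(m_i)$. The error of $(z_i,M_i)$ then gives $w(u_{i-1})$. Starting from $i=\ell$, we recover all of $s$.

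It remains to count. Since $0<w(u_\ell)<N\le2^{\ell/4}$, there are at most $2^{\ell/2}$ choices for these two numbers. The errors form an integral vector with $17\ell$ entries and 1-norm at most $b=\lfloor\ell/256\rfloor$. The number of such vectors is at most

$$2^b\binom{17\ell+b}{b}\le(36\cdot256\,e)^{\ell/256}\le2^{\ell/4}.$$

So at most $2^{3\ell/4}$ strings are bad, and some string satisfies (i).

If (ii) failed for this string, an integer multiple of $w$ would have no errors and would have its $z_\ell$-coordinate in $(\ell,2\ell]$. Since $2\ell\le2^{\ell/4}$, this contradicts (i). ■

## 4 Proof of Lemma 2.3

Use the string from Lemma 3.1. The *center* of a box is $x^0+\frac12\sum_ig^i$. Let $x^*$ be the average of the centers of $B_1,\dots,B_L$, and set

$$y(\epsilon)=x^*-\epsilon\,\chi^{\{z_\ell\}}.$$

Since $\alpha^Tx^*=\beta$, the point $y(\epsilon)$ violates $\alpha^Tx\ge\beta$ for every $\epsilon>0$.

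Consider any integral inequality $w^Tx\ge w_0$ valid for $\mathcal Z_A$. Write $\sigma=w^Tx^*-w_0$ and $N=w(z_\ell)$. The point $y(\epsilon)$ satisfies this inequality exactly when $\epsilon N\le\sigma$.

The minimum of $w^Tx$ on a box is its value at the center minus half the $w$-length. Averaging over the boxes and using (1), we get

$$\sigma\ge\frac{E(w)}{2L}. \tag{9}$$

Put $\epsilon_0=1/(2L\ell)$. By (9) and Lemma 3.1 (ii),

$$N\le\ell\ \text{ and }\ 0\le\epsilon\le\epsilon_0\quad\Longrightarrow\quad\epsilon N\le\sigma. \tag{10}$$

Now define

$$\sigma_0=\frac{\ell}{512L},\qquad\epsilon_q=\epsilon_0\Big(\frac{\sigma_0}{\sigma_0+1}\Big)^q.$$

For $q\le\sigma_0\ell/8$ we have $\epsilon_q\ge\epsilon_0e^{-q/\sigma_0}\ge\epsilon_0e^{-\ell/8}$. Since $L\le34\ell$ and $e^{1/8}<2^{1/4}$, it follows for large $\ell$ that

$$\epsilon_q-\epsilon_{q+1}=\frac{\epsilon_q}{\sigma_0+1}\ge\frac{e^{-\ell/8}}{68\ell^3}\ge2^{-\ell/4}. \tag{11}$$

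We prove by induction that $y(\epsilon_q)\in K^q_A$ for all integers $0\le q\le\sigma_0\ell/8$. The constraints defining $K^0_A$ have $N\le1$, so (10) gives the case $q=0$.

Assume $y(\epsilon_q)\in K^q_A$. By convexity, $y(\epsilon_{q+1})\in K^q_A$. Let $w^Tx\ge w_0$ be a Chvátal-Gomory cut for $K^q_A$. It is violated by less than 1 at $y(\epsilon_q)$, so

$$\epsilon_qN<\sigma+1.$$

We must show that $\epsilon_{q+1}N\le\sigma$. There are three cases.

- If $N\le\ell$, use (10).
- If $\ell<N\le2^{\ell/4}$, then $\sigma\ge\sigma_0$ by (9) and Lemma 3.1 (i). Hence $\epsilon_{q+1}N<\frac{\sigma_0}{\sigma_0+1}(\sigma+1)\le\sigma$.
- If $N>2^{\ell/4}$, then (11) gives $\epsilon_{q+1}N\le\epsilon_qN-1<\sigma$.

This completes the induction. The rank of $\alpha^Tx\ge\beta$ therefore exceeds $\sigma_0\ell/8=\ell^2/(4096L)$. ■

## 5 Upper bounds

We first prove Theorem 1.4 (i). We then show that, with rows of size at most $d$, only $O(k^{d-1})$ variables matter.

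### 5.1 Rows of arbitrary size

We use the scaling and face arguments of [ES03]. They were adapted to polytopes of bounded 1-norm in [EFRW26]. For $k=n$ our bound has the order established in [D26], and we claim no priority for the removal of the logarithmic factor.

Let $\alpha^Tx\ge\beta$ be valid, with pitch at most $k$. Delete the columns with $\alpha_j=0$ and all rows that meet them. The inequality remains valid, since the deleted variables can be set to 1 at no cost.

Every cover of the inequality now contains a row, for otherwise its complement would be a solution violating the inequality. Replace the rows by the minimal covers. By (F1) and (F3), these changes cannot decrease the rank. We may therefore assume that $k\le n$ and that

$$\text{every 0/1 vector with at least } k\text{ ones is a solution.} \tag{12}$$

For $w\ge0$ and a set $H$ of at most $k$ columns, define

$$\mathrm{opt}_H(w)=\min\{w^Tx:x\in\mathcal Z_A,\ x_H=\mathbf 1\},$$

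$$\mathrm{lp}^q_H(w)=\min\{w^Tx:x\in K_A^{\,q+2(k-|H|)},\ x_H=\mathbf 1\},$$

$$\mathrm{gap}_q(w)=\max_{|H|\le k}\big(\mathrm{opt}_H(w)-\mathrm{lp}^q_H(w)\big).$$

The gap is nonnegative, positively homogeneous in $w$, and nonincreasing in $q$.

**Lemma 5.1** *Assume (12), and let $w,w'\ge0$.*

(i) *$|\mathrm{gap}_q(w)-\mathrm{gap}_q(w')|\le2k\|w-w'\|_\infty$.*

(ii) *If $w$ is integral and $\mathrm{gap}_q(w)\le g$ for an integer $g\ge1$, then $\mathrm{gap}_{q+2}(w)\le g-1$.*

*Proof.* (i) By (12), every point of the cube with coordinate sum $k$ lies in $\mathrm{conv}(\mathcal Z_A)$. A point with a larger sum can be lowered outside $H$ until its sum is $k$, preserving integrality if it is integral. So both minima are attained at points of 1-norm at most $k$, and both are $k$-Lipschitz.

(ii) We show that $\mathrm{lp}^{q+2}_H(w)\ge\mathrm{opt}_H(w)-g+1$, by downward induction on $|H|$. If $|H|=k$, both minima are attained at $\chi^H$. Otherwise put $p=q+2(k-|H|)$. By hypothesis,

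$$F=\{x\in K_A^p:x_H=\mathbf 1,\ w^Tx=\mathrm{opt}_H(w)-g\}$$

is a face of $K^p_A$, possibly empty.

Let $j\notin H$. The induction hypothesis for $H\cup\{j\}$ concerns the same polytope $K_A^p$, and $\mathrm{opt}_{H\cup\{j\}}(w)\ge\mathrm{opt}_H(w)$. Hence no point of $F$ has $x_j=1$, and $x_j\le0$ is valid for $F'$.

So $F'\subseteq\{\chi^H\}$. But $F$ contains no solution, since $g\ge1$. Thus $F'=\emptyset$.

By (F2), $w^Tx>\mathrm{opt}_H(w)-g$ on the face $x_H=\mathbf 1$ of $K_A^{p+1}$. Rounding on this face and applying (F2) again gives the required bound for $K_A^{p+2}$. ■

**Lemma 5.2** *Let $u\in\mathbb R^n$. For each integer $t\ge0$, let $\delta_t$ be the minimum $\infty$-norm distance from $Nu$ to $\mathbb Z^n$, over real $N\in[4^t/2,\ 2\cdot4^t]$. Then $\sum_t\delta_t\le3n$.*

*Proof.* Fix $j\ge2$, and let $S$ be a finite set of indices with $\delta_t>2^{-j}$. Divide $[0,1)^n$ into $2^{jn}$ half-open cubes of side $2^{-j}$. Consider the points $\big(\sum_{t\in I}4^t\big)u$ modulo $\mathbb Z^n$, for $I\subseteq S$.

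Suppose two subsets differ, and let $t$ be the largest index at which they do. Their sums differ in absolute value by a number between $\frac23 4^t$ and $\frac43 4^t$. Their points therefore lie in different cubes. It follows that $|S|\le jn$.

Since every $\delta_t\le1/2$, we get $\sum_t\delta_t\le\sum_{j\ge2}2^{1-j}jn=3n$. ■

**Proof of Theorem 1.4 (i).** Assume (12), and consider

$$\Pi=\{c\ge0:c(S)\ge1\text{ for all solutions } S\text{ with }|S|\le k\}.$$

Each $c\in\Pi$ gives a valid inequality $c^Tx\ge1$. The vector $\alpha/\beta$ lies in $\Pi$, so it is coordinatewise at least a convex combination of extreme points.

An extreme point has entries at most 1. By Cramer's rule and Hadamard's inequality, these entries have a common denominator at most $k^{n/2}\le4^{kn}$. It therefore suffices to prove

$$\mathrm{gap}_{214kn}(c)=0\quad\text{for all integral } c\ge0\text{ with }\|c\|_\infty\le4^{kn}.$$

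Indeed, taking $H=\emptyset$ then bounds the rank by $214kn+2k\le216kn$.

Apply Lemma 5.2 to $u=c/4^{kn}$. For $0\le t\le kn$, choose $N_t$ in the stated range and an integral $w^t\ge0$ with $\|w^t-N_tu\|_\infty=\delta_t$. We may take $w^{kn}=c$.

Since $\|w^0\|_\infty\le2$, Lemma 5.1 gives $\mathrm{gap}_0(w^0)\le4k$, and then $\mathrm{gap}_{8k}(w^0)=0$.

Suppose $\mathrm{gap}_q(w^{t-1})=0$. As $N_t/N_{t-1}\le16$, homogeneity and Lemma 5.1 (i) give

$$\mathrm{gap}_q(w^t)\le32k\delta_{t-1}+2k\delta_t.$$

By Lemma 5.1 (ii), this gap vanishes after at most $64k\delta_{t-1}+4k\delta_t+2$ further rounds. The total number of rounds is at most $8k+68k\cdot3n+2kn\le214kn$. ■

### 5.2 Rows of bounded size

For unit weights, a bound of the following order is known from the theory of $\tau$-critical hypergraphs [GLT82]. We need it for arbitrary weights of bounded pitch. The exchange step in the proof is a weighted form of the crown reduction for hitting set [A10].

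**Lemma 5.3** *Let $d,k\ge2$. Suppose every row has at most $d$ ones, and $\alpha^Tx\ge\beta$ is valid with pitch at most $k$. Then the inequality is already valid for the solutions of some family of rows whose union has at most $6k^{d-1}$ elements.*

*Proof.* Call a set $X$ *light* if $\alpha(X)<\beta$. Replacing $\alpha_j$ by $\min\{\alpha_j,\beta\}$ does not change the light sets, so assume $\alpha_j\le\beta$.

Let $\mathcal E$ be a minimal family of rows such that no light set meets them all, and let $V$ be its union. For each $R\in\mathcal E$ there is a light set $X_R\subseteq V$ that misses $R$ and meets every other row of $\mathcal E$. Every $j\in R$ has $\alpha_j>0$, since $X_R\cup\{j\}$ is not light. By the pitch condition, $|X_R|\le k-1$.

*A branching argument.* Suppose $S$ is a proper subset of some row of $\mathcal E$. Fix such a row $R$, and let $Y(S)$ consist of $X_R$ and one element of $R\setminus S$. Then $Y(S)$ misses $S$, meets all rows of $\mathcal E$, and satisfies

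$$|Y(S)|\le k,\qquad\alpha(Y(S))\le2\beta.$$

Call a sequence $(j_1,\dots,j_t)$ with $t\le d-1$ *admissible* if, for each $i$, the set $Y(\{j_1,\dots,j_{i-1}\})$ is defined and contains $j_i$. Let $V_0$ be the set of all entries of admissible sequences. Let $\Gamma$ be the family of underlying sets of admissible sequences of length $d-1$. For $h\in\Gamma$, fix one sequence that gives $h$, and let $f(h)$ be its last entry. Then

$$|V_0|\le2k^{d-1},\qquad|\Gamma|\le k^{d-1},\qquad\sum_{h\in\Gamma}\alpha_{f(h)}\le2k^{d-2}\beta. \tag{13}$$

Inside any row of $\mathcal E$, we can extend an admissible sequence until it exhausts the row or has length $d-1$. So, with $I=V\setminus V_0$, every row of $\mathcal E$ that meets $I$ has the form $h\cup\{v\}$ with $h\in\Gamma$ and $v\in I$.

*A flow problem.* Give each $v\in I$ a supply $\alpha_v$, and each $h\in\Gamma$ a capacity $\alpha_{f(h)}$. Allow flow from $v$ to $h$ when $h\cup\{v\}\in\mathcal E$. Let $\varphi$ be a maximum flow that is an extreme point of this transportation polytope.

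We claim that every $v\in I$ sends positive flow. Suppose $v_0$ does not. Form a digraph with an arc $v\to h$ when $h\cup\{v\}\in\mathcal E$, and an arc $h\to v$ when $\varphi(v,h)>0$. Let $I'\subseteq I$ and $\Gamma'\subseteq\Gamma$ be the nodes reachable from $v_0$. By maximality, each $h\in\Gamma'$ is filled to capacity. All its flow comes from $I'\setminus\{v_0\}$.

Choose a row $R\in\mathcal E$ that contains $v_0$, and let $\Gamma''$ consist of the members of $\Gamma'$ missed by $X_R$. If $h\in\Gamma''$ and $\varphi(v,h)>0$, then $h\cup\{v\}$ is a row other than $R$, so $v\in X_R$. Therefore

$$\sum_{h\in\Gamma''}\alpha_{f(h)}\le\alpha(X_R\cap I'),$$

and the set $X=(X_R\setminus I')\cup\{f(h):h\in\Gamma''\}$ is light.

The set $X$ meets every member of $\Gamma'$, and hence every row of $\mathcal E$ that meets $I'$. Any other row of $\mathcal E$ differs from $R$ and is met by $X_R\setminus I'$. This contradicts the choice of $\mathcal E$ and proves the claim.

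*Counting.* Let $I_1$ be the set of $v\in I$ whose supply is exhausted. At an extreme point, the number of positive variables is at most the number of tight supply and capacity constraints. By the claim, $|I|\le|I_1|+|\Gamma|$.

By (13), $\alpha(I_1)\le2k^{d-2}\beta$. Any $k$ elements of $V$ weigh at least $\beta$, so $|I_1|\le2k^{d-1}+k\le3k^{d-1}$. Altogether,

$$|V|\le|V_0|+|I_1|+|\Gamma|\le6k^{d-1}.\qquad■$$

**Proof of Theorem 1.3 (i).** Restrict the problem to the rows given by Lemma 5.3 and to their union $V$. The inequality $\sum_{j\in V}\alpha_jx_j\ge\beta$ is valid for this problem and has pitch at most $k$. By Theorem 1.4 (i), its rank there is at most $216k\cdot6k^{d-1}$. By (F3), the same bound holds for $\alpha^Tx\ge\beta$ in the original problem. ■

## 6 Related results

When long rows are allowed, the circuit of Section 2 is unnecessary.

**Proof of Theorem 1.4 (ii).** Suppose first that $k\ge8$. Put $r=\min\{\lfloor k/8\rfloor,\lfloor n/68\rfloor\}$, and let $\ell$ be the largest multiple of $2r$ not exceeding $n/34$. Then $r\ge k/136$ and $\ell\ge n/68$.

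Split each class into *batches* of $r$ tests. There are $L=17\ell/r$ batches. Introduce a variable $y_b$ for each batch $b$, and impose $\sum_by_b\ge1$ together with

$$x_z+x_j+\sum_{b'\ne b}y_{b'}\ge1\qquad\text{for each batch } b,\ (z,T)\in b,\ j\in T.$$

There are at most $34\ell\le n$ variables and at most $51\ell+1\le2n$ rows. Add unused variables to reach $n$. Consider

$$r\sum_by_b+\sum_ja_jx_j\ge2r. \tag{14}$$

A solution with at least two of the $y_b$ equal to 1 satisfies (14). A solution with exactly one, say $y_b$, contains a side of each of the $r$ disjoint tests in $b$. So (14) is valid. Its pitch is at most $8r\le k$.

For each $b$, the solutions that consist of $y_b$ and one side of each test in $b$ form a tight box. The $w$-lengths of these boxes add up to $E(w)$. By Lemma 2.3, the rank of (14) is $\Omega(r\ell)=\Omega(kn)$.

Now let $4\le k\le7$, and take the largest even $\ell$ with $17\ell\le n$. The inequality $\sum_ja_jx_j\ge1$ has pitch at most 4. Take its minimal covers as the rows. Each omits at most three items, so there are $O(n^3)$ of them.

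The two sides of any test form a tight box with one generator. These $17\ell$ boxes satisfy (1), so the rank is $\Omega(\ell)=\Omega(kn)$. ■

For $k\le3$ the rank is bounded. Corollary 13 of [BFHW18] states that a polytope in the unit cube has rank at most 8 if its 0/1 points meet every three-dimensional face of the cube. After the reduction to (12), this applies to every inequality of pitch at most 3.

One gap remains. For $d\ge3$ we have determined the exponent of $\rho_d(k)$, but we do not know whether $\rho_d(k)=\Theta(k^d)$. The factor lost in Theorem 1.3 (iii) is of the kind that arises in Behrend's construction, and some loss may be necessary.
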